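# Identifiability for Sums of Products of Periodic Kernels: Classification and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) kernels for time series are often assembled from a few standard kernels by addition and multiplication, and the fitted parameters of the pieces are then interpreted. This presupposes that the parameters are identifiable. For holomorphic kernels, Qaqish and Li reduced identifiability on a bounded interval to a criterion on spectral measures, with the aim of finding the identifiable parameters of any such combination. We ask whether an algorithm can carry out this task, and prove that none can. Already for sums of products of periodic kernels, identifiability of a single variance parameter is $\Pi^0_2$-complete, hence strictly harder than the halting problem. There is a two-parameter family whose variance is identifiable exactly when its length-scale is at least Chaitin's constant. We also determine the microergodic function in the two extreme cases: for all combinations of the standard kernels with commensurate periods, and for all combinations of periodic kernels with given rationally independent periods.

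## 1 Introduction

Much of the appeal of Gaussian processes (GPs) in time series analysis comes from the ease with which kernels can be combined. A sum of kernels describes superposed effects, and a product describes one effect modulating another (Rasmussen and Williams, 2006; Duvenaud et al., 2011). Automatic modeling systems search over such expressions and report their components as findings about the data (Duvenaud et al., 2013; Lloyd et al., 2014). Saad and Walker (2026), for example, define seasonality through the periodic components of a learned kernel.

A component can be interpreted only if the data can determine it. On a bounded domain this may fail, as it does for the Matérn variance and length-scale in dimension at most three (Zhang, 2004). Higher dimensions were treated by Anderes (2010) and Pillai (2026), and Matérn mixtures by Chen et al. (2023). Kim and Lee (2021) study two-component kernels on finite designs, and Qaqish et al. (2026) obtain sharp estimation rates for the squared exponential kernel.

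The closest work is Qaqish and Li (2025). They characterize equivalence of GPs with holomorphic kernels by two conditions: the continuous parts of the spectra agree, and a certain series over the spectral atoms converges. They pose the problem of finding the microergodic function of a finite sum of products of standard kernels. Among kernels with atoms, they solve it for sums of cosines, products of cosines, and sums of at most two periodic kernels. In each case the series is analyzed by hand. Since kernels are now generated by software, it is natural to ask: **can software also determine which of their parameters are identifiable?**

Our main result, Theorem 3.4, says that it cannot, even when every factor is a periodic kernel and the periods are known. We identify the exact degree of unsolvability, and show that the boundary between identifiability and non-identifiability can be a noncomputable number. Three positive results locate the difficulty. Pure sums and pure products of periodic kernels with distinct periods are always identifiable. Sums of products have an explicit microergodic function when the periods are commensurate, and also when the frequencies are rationally independent.

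Undecidability in analysis goes back to Richardson (1968) and includes the spectral gap problem (Cubitt et al., 2015). We borrow the idea of a transition at Chaitin's constant from Purcell et al. (2024), who construct one for quantum spin systems. We know of no earlier result of this kind for GP kernels.

Section 2 gives the background, Section 3 states the results, Section 4 works through examples, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Background

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$, and $\|\cdot\|$ is the $\ell^1$ norm. Constants implicit in $\lesssim$ and $\asymp$ may depend on kernel parameters, but not on summation variables. Two positive series are *equiconvergent* if both converge or both diverge.

### 2.1 Gaussian process

All GPs are centered, stationary, and observed on a fixed bounded interval of positive length. We identify a GP with its kernel $K(x)=\int e^{i\omega x}F(d\omega)$ and abbreviate the mass $F(\{\omega\})$ to $F(\omega)$. The nonatomic and atomic parts of $F$ give a decomposition $K=K^c+K^d$.

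### 2.2 Kernels

A *composite kernel* is a finite sum, with positive weights, of finite products of the following kernels.

| Name | $K(x)$ |
|---|---|
| SE | $\exp(-x^2/(2\ell^2))$ |
| RQ | $(1+x^2/(2\alpha\ell^2))^{-\alpha}$ |
| Per | $\exp(-2\sin^2(\pi x/\gamma)/\ell^2)$ |
| Cosine | $\cos(\tau x)$ |

Every composite kernel is holomorphic near $0$. Its component $K^d$ consists of the products with no SE or RQ factor (Qaqish and Li, 2025, Theorem B.6).

For the periodic kernel, we call $s=2\pi/\gamma$ the *frequency* and $\kappa=1/(2\ell^2)$ the *concentration*. Then

$$\mathrm{Per}_{\ell,\gamma}(x)=e^{-2\kappa}\exp(2\kappa\cos sx)=e^{-2\kappa}\sum_{n\in\mathbb Z}I_n(2\kappa)e^{insx}.$$

The expansion $I_n(2\kappa)=\sum_{j\ge0}\kappa^{|n|+2j}/(j!\,(|n|+j)!)$ gives

$$\frac{\kappa^{|n|}}{|n|!}\le I_n(2\kappa)\le e^{\kappa^2/(|n|+1)}\,\frac{\kappa^{|n|}}{|n|!}.\tag{1}$$

### 2.3 Identifiability

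Two Gaussian laws are either equivalent, written $K_1\equiv K_2$, or orthogonal.

**Definition 1** (Identifiability and microergodicity). In a family $(K_\theta)$, a function $h(\theta)$ is *identifiable* if $K_\theta\equiv K_{\theta'}$ implies $h(\theta)=h(\theta')$. It is *microergodic* if the converse also holds.

**Theorem 2.1** (Qaqish and Li, 2025, Theorem 3.4). *For kernels holomorphic near $0$, we have $K_1\equiv K_2$ if and only if $K_1^c=K_2^c$, the spectral measures have the same atoms, and*

$$\sum_{\omega:\,F_1(\omega)>0}\left(1-\frac{F_2(\omega)}{F_1(\omega)}\right)^2<\infty.\tag{2}$$

Their statement also requires $F_1(\omega)\asymp F_2(\omega)$. This follows from (2) when the atoms are the same.

### 2.4 Computability

A set is *computably enumerable* (c.e.) if a program can list its elements. Let $W_1,W_2,\dots$ be a standard enumeration of the c.e. subsets of $\mathbb N$. A property is $\Pi^0_2$ if it has the form $\forall i\,\exists j\,R$ with $R$ decidable. It is *$\Pi^0_2$-complete* if, in addition, every $\Pi^0_2$ property reduces computably to it. The property "$W_e$ is infinite" is $\Pi^0_2$-complete (Soare, 1987). Chaitin's constant $\Omega\in(0,1)$ is noncomputable, but is the limit of an increasing computable sequence of positive rationals (Chaitin, 1975).

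We use the single-fold form of the Davis–Putnam–Robinson theorem.

**Theorem 2.2** (Matiyasevich, 1974; see also Matiyasevich, 1993). *For every c.e. set $B\subset\mathbb N^3$, there is an integer polynomial $D$ such that projection onto the first three coordinates maps*

$$\{x\in\mathbb N^k: D(x_1,\dots,x_k,2^{x_1},\dots,2^{x_k})=0\}$$

*bijectively onto $B$.*

## 3 Theory

We start with kernels that use only one of the two operations. The first assertion below extends Theorem 3.9 of Qaqish and Li (2025) from two summands to any number.

**Theorem 3.1.** *Let $\gamma_1>\dots>\gamma_m>0$. In each of the families*

$$\sum_{j=1}^m\sigma_j^2\,\mathrm{Per}_{\ell_j,\gamma_j}\qquad\text{and}\qquad\sigma^2\prod_{j=1}^m\mathrm{Per}_{\ell_j,\gamma_j},$$

*all parameters, including $m$, are identifiable.*

When both operations are used, one product can hide another. For a finitely supported function $\kappa:(0,\infty)\to[0,\infty)$, put $E_\kappa(x)=\exp(\sum_s2\kappa_s\cos sx)$. Expanding the cosine factors and collecting like terms gives

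$$K^d(x)=\sum_{(\kappa,\tau)}c(\kappa,\tau)\,e^{i\tau x}E_\kappa(x),\qquad c(\kappa,\tau)>0.\tag{3}$$

We call the pairs $(\kappa,\tau)$ in this finite sum the *terms* of $K$.

Suppose that the periods of the Per factors in $K^d$ are *commensurate*, meaning that their ratios are rational. Cosine frequencies are unrestricted. For $\kappa\ne0$, let $d(\kappa)$ be the largest frequency in its support, and let $g(\kappa)\mathbb Z$, with $g(\kappa)>0$, be the group generated by that support. The atoms of the term $(\kappa,\tau)$ form the *progression* $\tau+g(\kappa)\mathbb Z$. Write $\kappa'\succ\kappa$ if $\kappa'_s>\kappa_s$ at the largest $s$ where the two differ.

**Definition 2** (Visible term). A term $(\kappa,\tau)$ with $\kappa\neq0$ is *visible* if:

1. its progression is not covered by the progressions of the terms $(\kappa',\tau')$ with $\kappa'\succ\kappa$; and
2. $\tau'-\tau\le d(\kappa)/2$ for every term $(\kappa,\tau')$ with $\tau'\in\tau+g(\kappa)\mathbb Z$.

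**Theorem 3.2.** *For composite kernels with commensurate periods, the microergodic function consists of $K^c$, the set of spectral atoms, and the visible terms with their coefficients.*

Without cosine factors, the rule is simple: a product of periodic kernels is invisible exactly when some term $\kappa'\succ\kappa$ has $g(\kappa)\in g(\kappa')\mathbb Z$.

At the other extreme, fix rationally independent frequencies $s_1,\dots,s_r$ and consider sums of products of periodic kernels with these frequencies. A term is now a nonzero vector $\kappa\in[0,\infty)^r$, with support $J(\kappa)$. Call it *dominated* if there are terms $\kappa^{(i)}$ with $J(\kappa^{(i)})\supset J(\kappa)$, and weights $w_i>0$ summing to one, such that

$$\prod_i\big(\kappa^{(i)}_j\big)^{w_i}>\kappa_j\qquad\text{for all }j\in J(\kappa).$$

**Theorem 3.3.** *For this family, the microergodic function consists of the undominated terms with their coefficients.*

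One might expect a rule for general periods that interpolates between these two theorems. Our main result shows that there is no effective one.

Call $K_\ell+\sigma^2K_*$, with $\sigma,\ell>0$, a *periodic family* if $K_*$ is a fixed product of Per kernels and $K_\ell$ is a sum of products of Per kernels of a fixed form. We require all periods to be fixed algebraic numbers. Each length-scale is $\ell$, $1/\ell$, or a fixed integer power of $\sqrt2$.

**Theorem 3.4.**

1. *There is a periodic family with microergodic function $(\ell,\ \sigma^2 1_{\{\ell\in\mathcal I\}})$, where*
$$\mathcal I\cap\mathbb N=\{e:W_e\text{ is infinite}\}.$$
2. *There is a periodic family with microergodic function $(\ell,\ \sigma^2 1_{\{\ell\ge\Omega\}})$.*
3. *The following problem is $\Pi^0_2$-complete: given sums of products of Per kernels $K_0$ and $K_*$, with algebraic periods, rational weights and rational squared length-scales, decide whether $\sigma^2$ is identifiable in $K_0+\sigma^2K_*$.*

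**Corollary 3.5.** *In the first family of Theorem 3.4, there is an integer length-scale at which identifiability of $\sigma^2$ is equivalent to the twin prime conjecture, and one at which it is equivalent to the Riemann hypothesis. Both integers can be computed. If ZFC proves only true arithmetical statements, then there are integer length-scales at which $\sigma^2$ is identifiable, and others at which it is not, for which ZFC cannot decide the question.*

Spectral masses are positive, and the kernel operations can only add and convolve them. So we cannot encode an equation by making its two sides cancel in a denominator of (2). We use the factorials in (1) instead.

**Definition 3** (Factorial sum). A *factorial ratio* is a function on $\mathbb N^k$ of the form

$$R(x)=\prod_i\beta_i^{C_i(x)}\cdot\frac{\prod_iA_i(x)!}{\prod_iB_i(x)!}.$$

The products are finite and possibly empty, the *bases* $\beta_i$ are positive, and the *arguments* $A_i,B_i,C_i$ are polynomials with coefficients in $\mathbb N_0$. A *factorial sum* is a finite nonempty sum of factorial ratios.

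**Theorem 3.6.** *From any factorial sum $\Phi$ one can construct a sum of products $K_0$ and a product $K_*$ of Per kernels with the following property. The kernels $K_0+\sigma^2K_*$, $\sigma>0$, are all equivalent if*

$$\sum_{x\in\mathbb N^k}\Phi(x)^{-2}<\infty,$$

*and are pairwise orthogonal otherwise. The periods are algebraic. Each base of $\Phi$ appears as the concentration of one or more factors of $K_0$, and the construction depends on the bases in no other way. All remaining concentrations are integer powers of $2$.*

The proof has two steps. By (1), a product with rationally independent frequencies has masses comparable to reciprocal products of factorials. Changing the basis of the frequency lattice changes the linear forms inside the factorials, and this gives all affine arguments. Multiplication of variables is then simulated using $(N+u)!/N!\approx N^u$ for large $N$, together with $(N^u)^v=N^{uv}$.

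## 4 Examples

### 4.1 Main effects and their interaction

Let $P_1,P_2$ be periodic kernels with known distinct periods, and consider the additive model with interaction

$$K=\sigma_1^2P_1+\sigma_2^2P_2+\sigma_3^2P_1P_2.$$

If the ratio of the periods is irrational, no term is dominated. All three variances are then identifiable by Theorem 3.3.

If the ratio is rational, as for daily and weekly cycles, the interaction hides both main effects. Theorem 3.2 gives $K\equiv\sigma_3^2P_1P_2$, so neither $\sigma_1^2$ nor $\sigma_2^2$ can be estimated consistently.

### 4.2 Cosine modulation

Let $P_1$ and $P_2$ have frequencies $1$ and $7$, fix $k\in\mathbb N$, and take

$$K(x)=(a+b\cos kx)P_1(x)P_2(x),\qquad a,b>0.$$

Here $g=1$, $d=7$, and $\tau\in\{0,\pm k\}$. The term with $\tau=k$ is always visible, so $b$ is identifiable. The term with $\tau=0$ is visible exactly when $k\le7/2$. Thus $a$ is identifiable for $k\le3$ and not for $k\ge4$.

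## 5 Discussion

Theorem 2.1 is an exact criterion, but no algorithm can apply it to every composite kernel. Automatic identifiability checks must restrict the kernels they accept or sometimes return no answer. Theorems 3.2 and 3.3 give explicit rules for two natural restrictions.

Our negative result is a worst-case statement. The kernels constructed are large and rely on exact rational relations among their frequencies. We do not know the smallest rank of the frequency group at which undecidability occurs. Theorem 3.2 settles rank one, and rank two is open. Theorem 3.3 assumes known periods and does not cover cosine factors. Finally, none of our results gives estimation rates.

## Appendix A: Proofs

We first prove Theorem 3.6, on which the undecidability results rest.

### A.1 Proof of Theorem 3.6

Let $K_0,K_*$ be sums of products of Per kernels, with masses $F_0,F_*$. For the pair $K_0+\sigma_1^2K_*$ and $K_0+\sigma_2^2K_*$, the summand in (2) is $(\sigma_1^2-\sigma_2^2)^2(\sigma_1^2+F_0/F_*)^{-2}$ at the atoms of $K_*$, and zero elsewhere. Hence these kernels are all equivalent if

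$$\sum_{\omega:\,F_*(\omega)>0}\left(1+\frac{F_0(\omega)}{F_*(\omega)}\right)^{-2}\tag{4}$$

converges, and pairwise orthogonal otherwise. We must make (4) equiconvergent with $\sum\Phi^{-2}$, or equivalently with $\sum(1+\Phi)^{-2}$.

Factorial ratios are closed under products and reciprocals, and factorial sums under sums and products. Write $\langle R\rangle=R+R^{-1}$ and $(A)_B=(A+B)!/A!$. We use the elementary estimates

$$\sqrt{1+A}\asymp\frac{4^A\,A!^2}{(2A)!}\quad(A\ge0),\qquad A^B\le(A)_B\le A^Be^{B^2/A}\quad(A\ge1).\tag{5}$$

Let $\omega_j=2\pi\sqrt{p_j}$, where $p_j$ is the $j$th prime. These numbers are rationally independent. Let $K_*$ be the product of $d$ Per kernels with frequencies $\omega_1,\dots,\omega_d$ and concentration $1$. Its atoms are the distinct numbers $n\cdot\omega=\sum_{j\le d}n_j\omega_j$, for $n\in\mathbb Z^d$.

**Lemma A.1.** *Let $L_1,\dots,L_m$ be integer linear forms on $\mathbb Z^d$ of joint rank $d$, and let $\kappa_1,\dots,\kappa_m>0$. There is a product of Per kernels with concentrations $\kappa_i$, and with algebraic periods depending only on the forms, whose masses $F$ satisfy*

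$$\frac{F(n\cdot\omega)}{F_*(n\cdot\omega)}\asymp\prod_{j=1}^d|n_j|!\ \prod_{i=1}^m\frac{\kappa_i^{|L_i(n)|}}{|L_i(n)|!},\qquad n\in\mathbb Z^d.\tag{6}$$

*Proof.* Add columns to the $m\times d$ matrix of the forms to obtain a nonsingular integer matrix $Q$. Solve $Q^\top s=(\omega_1,\dots,\omega_m)^\top$. The numbers $s_i$ are rationally independent, each $s_i/2\pi$ is algebraic, and $\sum_iL_i(n)s_i=n\cdot\omega$.

Take the product with frequencies $|s_i|$. By independence, its mass at $n\cdot\omega$ is $\prod_ie^{-2\kappa_i}I_{L_i(n)}(2\kappa_i)$. Now apply (1). $\square$

We call the right side of (6) the *profile* of the product. It is even in $n$.

**Lemma A.2.** *Theorem 3.6 holds when all arguments of $\Phi$ have degree at most one.*

*Proof.* Shift the variables so that $x\in\mathbb N_0^k$. Each argument has the form $L(x)+c$, where $L$ is a linear form with coefficients in $\mathbb N_0$ and $c\in\mathbb N_0$. We have $(L+c)!\asymp L!\,(1+L)^c$ and $\beta^{L+c}\asymp\beta^L$. By (5), we may therefore assume that every argument is such a linear form.

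*Step 1: the lattice.* Take coordinates $n=(n_1,\dots,n_d)$ as follows. The first $k$ are $x$. Next comes one coordinate $n_j$ for each numerator factorial and each exponential factor in each summand of $\Phi$. Denote the argument of that factor by $A_j(x)$. The last coordinate is $T=n_d$. Define

$$D_j(n)=n_j-A_j(x)\quad(k<j<d),\qquad D_d(n)=T-4d\sum_{j<d}n_j,$$

and let $\mathcal E$ be the set of $n\in\mathbb N_0^d$ at which all $D_j$ vanish. The map $n\mapsto x$ is a bijection from $\mathcal E$ onto $\mathbb N_0^k$.

*Step 2: products that hide $K_*$ outside $\mathcal E\cup(-\mathcal E)$.* Write $|n|=(|n_1|,\dots,|n_d|)$. Include in $K_0$ products with the following profiles, for both signs:

$$\text{(a) }2^{\pm D_j(|n|)},\qquad\text{(b) }\frac{|T|!}{|T+dn_j|!},\qquad\text{(c) }\frac{|T|!}{|T\pm dD_j(n)|!}.$$

Here $k<j\le d$ in (a) and (c), and $1\le j<d$ in (b). Lemma A.1 provides these products. For (a), use the coordinate forms and powers of $2$ as concentrations. For (b) and (c), use concentration $1$ and replace the form $T$ by the form in the denominator. The rank remains $d$, because the coefficient of $T$ is $1$ or $1\pm d$, and $d\ge2$.

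All these profiles are at most $1$ on $\mathcal E$. We claim that if $n\notin\mathcal E\cup(-\mathcal E)$ and $\|n\|$ is large, then one of them is $\gtrsim\|n\|^d$. By evenness, assume $T\ge0$.

If some $|D_j(|n|)|\ge\|n\|^{1/2}$, a profile of type (a) suffices. Otherwise,

$$T=4d\sum_{j<d}|n_j|+O(\|n\|^{1/2}),$$

so $T\ge\|n\|/2$ and $d\sum_{j<d}|n_j|\le T/2$. There are then two cases.

- If some $n_j<0$, the corresponding profile (b) equals $T!/(T-d|n_j|)!$, which is at least $(T/2)^d$.
- If $n=|n|$, some $D_j$ satisfies $1\le|D_j(n)|<\|n\|^{1/2}$. One of the corresponding profiles (c) is then at least $(T/2)^d$.

This proves the claim. Since $\sum_{n\ne0}\|n\|^{-2d}<\infty$, the part of (4) outside $\mathcal E\cup(-\mathcal E)$ converges, whatever further products are added to $K_0$.

*Step 3: products that reproduce $\Phi$ on $\mathcal E$.* For each summand $R$ of $\Phi$, start from the $d$ coordinate forms and make three changes:

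- For each numerator factorial of $R$, replace its coordinate form $n_j$ by $D_j(n)$.
- For each denominator factorial $B(x)!$ of $R$, add the form $B(x)$.
- For each exponential factor of $R$, use its base as the concentration of its coordinate form.

All other concentrations are $1$. These forms have rank $d$, and their profile equals $R(x)$ on $\mathcal E$. Add the resulting products to $K_0$. Then $1+F_0/F_*\asymp1+\Phi(x)$ on $\mathcal E$, which proves the lemma. $\square$

**Lemma A.3.** *From any factorial sum $\Phi$ one can construct a factorial sum $\Phi'$, with arguments of degree at most one, such that $\sum\Phi^{-2}$ and $\sum\Phi'^{-2}$ are equiconvergent. The bases of $\Phi'$ are those of $\Phi$ and integer powers of $2$. Its arguments do not depend on the bases.*

*Proof.* Introduce a variable for each nonconstant monomial in $x$, up to the largest degree that occurs. Collect these variables in $z\in\mathbb N^{k'}$, and let $\widetilde\Phi(z)$ be $\Phi$ with each monomial replaced by its variable. For each monomial of degree at least two, choose a factorization into two nonconstant monomials. This gives relations $w=uv$ among the coordinates of $z$, whose common solutions correspond bijectively to $x\in\mathbb N^k$.

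Put $\nu=\|z\|$, $C=4(k'+4)$, and $H=(C\nu)!$. Then $H\ge(2\nu)^{C\nu}$. For each relation $w=uv$, introduce two new variables $y,y'\in\mathbb N$, write $N=\nu+y$ and $M=\nu+y'$, and set

$$G=\sqrt{\frac{NM}{v}}\ \left\langle\frac NH\right\rangle\left\langle\frac M{(N)_u}\right\rangle\left\langle\frac{(M)_v}{(N)_w}\right\rangle,\qquad S(z)=\sum_{N,M>\nu}G^{-2}.$$

By (5), $G$ is comparable to a factorial sum with arguments of degree at most one. We claim that

$$S(z)\asymp1\ \text{ if }w=uv,\qquad S(z)\lesssim\nu^{-C/4}\ \text{ if }w\ne uv.\tag{7}$$

Let $e_1,e_2,e_3$ be the logarithms of the three ratios in angle brackets, and put $E=|e_1|+|e_2|+|e_3|$.

*Upper bound.* Increasing $M$ by one increases $e_3$ by $\log(1+v/(M+1))$, which lies in $[v/(4M),1]$. Comparison with $\int e^{-|t|}dt$ gives $\sum_M(v/M)e^{-|e_3|}\lesssim1$, uniformly in $N$ and $z$. In the same way, $\sum_NN^{-1}e^{-|e_1|}\lesssim1$. Since $G^{-2}\le ve^{-2E}/(NM)$,

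$$S(z)\lesssim\sup_{N,M}e^{-E}\le1.\tag{8}$$

*The case $w=uv$.* Restrict the sum to $H\le N\le2H$ and $N^u\le M\le(1+1/v)N^u$. By (5), $E$ is bounded on this range. For each such $N$ we have $\sum_Mv/M\ge1/2$, and also $\sum_N1/N\ge1/2$. Hence $S(z)\gtrsim1$.

*The case $w\neq uv$.* Suppose first that $E\le\frac14\log H$. Then $N,M\ge H^{3/4}$, and (5) gives

$$\big|e_3-ve_2-(uv-w)\log N\big|\le\frac{v^2}M+\frac{vu^2+w^2}N\le\frac{3\nu^3}{H^{3/4}}\le1.$$

Since $|uv-w|\ge1$,

$$\nu E\ge|e_3-ve_2|\ge\tfrac34\log H-1\ge\tfrac14\log H.$$

The bound $\nu E\ge\frac14\log H$ also holds when $E>\frac14\log H$. Thus $E\ge(C/4)\log\nu$ for all $N,M$, and (8) completes the proof of (7).

Finally, take $\Phi'\asymp(1+\widetilde\Phi)\prod G$, with one factor $G$ for each relation. Summing over the new variables gives

$$\sum\Phi'^{-2}\asymp\sum_z(1+\widetilde\Phi(z))^{-2}\prod S(z).$$

By (7), the points violating some relation contribute $\lesssim\sum_z\|z\|^{-k'-4}<\infty$. The remaining points contribute a series comparable to $\sum_x(1+\Phi(x))^{-2}$. $\square$

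Theorem 3.6 follows by applying Lemma A.3 and then Lemma A.2. $\square$

### A.2 Proofs of Theorem 3.4 and Corollary 3.5

**Lemma A.4.** *Let $B\subset\mathbb N^3$ be c.e. and let $\epsilon\in\{0,1\}$. There is a periodic family with microergodic function $(\ell,\sigma^21_{\{\ell\in\mathcal I\}})$, where $\mathcal I$ is the set of $\ell>0$ for which the following series diverges:*

$$\sum_{(a,b,m)\in B}\left(1+\Big(\frac a{b\ell}\Big)^{2m}+\epsilon\Big(\frac{b\ell}a\Big)^{2m}\right)^{-2}.\tag{9}$$

*Proof.* Take $D$ from Theorem 2.2 and put

$$X=\{x\in\mathbb N^{2k}:D(x)=0,\ x_{k+j}=2^{x_j}\text{ for }j\le k\}.$$

Write $(a,b,m)=(x_1,x_2,x_3)$ and $q=\|x\|^2$. By (5), the factorial ratios

$$R_j=\frac{(x_{k+j}q^2)_q}{(q^2)_q\,2^{x_jq}}$$

satisfy $R_j\asymp(x_{k+j}/2^{x_j})^q$. The function $2^{qD}$ is also a factorial ratio, as one sees by separating the positive and negative coefficients of $D$. Let

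$$\Psi=\langle2^{qD}\rangle+\sum_{j\le k}\langle R_j\rangle.$$

Then $\Psi\asymp1$ on $X$. Distinct positive integers $w,w'$ satisfy

$$|\log(w/w')|\ge1/(2w),\tag{10}$$

so $\Psi\gtrsim e^{\|x\|/2}$ outside $X$.

Put $\rho=(am^2)_m/(bm^2)_m$, so that $\rho\asymp(a/b)^m$, and define

$$\Phi_\ell=\Psi+2^m\Big(\frac1{2\ell^2}\Big)^m\rho^2+\epsilon\,2^m\Big(\frac{\ell^2}2\Big)^m\rho^{-2}.$$

The sum of $\Phi_\ell^{-2}$ outside $X$ converges, and its sum over $X$ is comparable to (9). Apply Theorem 3.6. The bases $1/(2\ell^2)$ and $\ell^2/2$ correspond to length-scales $\ell$ and $1/\ell$. We obtain a periodic family whose kernels, for fixed $\ell$, are pairwise orthogonal if $\ell\in\mathcal I$ and all equivalent otherwise.

It remains to ensure that $\ell$ is identifiable. Choose a product in $K_\ell$ containing a factor with length-scale $\ell$, and let $s$ be the frequency of that factor. Multiply this product by a Per kernel of concentration $1$ and frequency $s_0=2\pi\sqrt p$, where $p$ is a prime not yet used. This changes its masses at the atoms of $K_*$ by a constant factor, so the convergence of (4) is unaffected.

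Only this product has mass at $s_0+ns$, and that mass is $c(\ell)I_n(1/\ell^2)$ with $c(\ell)>0$. By (1), these sequences are not comparable for different values of $\ell$. Hence $\ell$ is identifiable. $\square$

*Proof of Theorem 3.4.* For part 1, take $\epsilon=1$ and

$$B=\{(a,1,(a+t)^2):a\in\mathbb N,\ t\in W_a\}.$$

Let $\ell\in\mathbb N$. By (10), a summand of (9) with $a\ne\ell$ is at most $\exp(-2(a+t))$, so these summands have a finite total. Each $t\in W_\ell$ contributes $1/9$. Thus (9) diverges exactly when $W_\ell$ is infinite.

For part 2, take $\epsilon=0$ and $B=\{(a_m,b_m,m):m\in\mathbb N\}$, where $a_m/b_m$ is a computable sequence increasing to $\Omega$. If $\ell\ge\Omega$, every summand of (9) is at least $1/4$. If $\ell<\Omega$, the summands decay geometrically.

For part 3, hardness follows from part 1. For membership in $\Pi^0_2$, recall that equality of algebraic numbers is decidable. We can therefore list the atoms of $K_*$ without repetition, and decide which integer combinations of frequencies equal a given atom. The bound (1) controls truncation errors effectively, so the summands of (4) form a computable sequence of reals. Divergence means that for every integer $i$, some finite computation certifies that a partial sum exceeds $i$. This is a $\Pi^0_2$ statement. $\square$

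*Proof of Corollary 3.5.* For the twin prime conjecture, let $W_e$ be the set of twin primes. The Riemann hypothesis is equivalent to $\forall n\,R(n)$ for an explicit decidable predicate $R$ (Davis et al., 1976), so for it take $W_e=\{t:R(n)\text{ for all }n\le t\}$.

Neither $\mathcal I\cap\mathbb N$ nor its complement is c.e. On the other hand, the integers for which ZFC proves membership form a c.e. set, as do those for which it proves non-membership. Under the stated assumption, these are proper subsets of $\mathcal I\cap\mathbb N$ and of its complement, respectively. $\square$

### A.3 Proof of Theorem 3.2

Let $a_\kappa(\omega)$ be the spectral mass of $E_\kappa$ at $\omega$, and put

$$P_\kappa(t)=\sum_s2\kappa_s\cosh(st),\qquad P_\kappa^*(\omega)=\sup_t\big(\omega t-P_\kappa(t)\big).$$

The next lemma is a saddle-point estimate in the manner of Hayman (1956).

**Lemma A.5.** *Let $\kappa\ne0$ have commensurate frequencies, and write $d=d(\kappa)$ and $g=g(\kappa)$. As $\omega\to+\infty$ in $\tau+g\mathbb Z$,*

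$$a_\kappa(\omega-\tau)\asymp\omega^{\tau/d-1/2}e^{-P^*_\kappa(\omega)}.$$

*If $\kappa\succ\kappa'\ne0$, then $P^*_{\kappa'}(\omega)-P^*_\kappa(\omega)\gtrsim\omega^{1/d}$ for large $\omega$.*

*Proof.* For the first assertion, rescale so that $g=1$, and write $P=P_\kappa$ and $n=\omega-\tau$. Let $t>0$ solve $P'(t)=\omega$. Then $e^{dt}\asymp P''(t)\asymp\omega$. Fourier inversion gives

$$a_\kappa(n)e^{nt-P(t)}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{P(t+i\theta)-P(t)-in\theta}\,d\theta.$$

The integrand has modulus $\exp\big(-\sum_s2\kappa_s\cosh(st)(1-\cos s\theta)\big)$.

For $\pi/d\le|\theta|\le\pi$, this is at most $\exp(-ce^t)$, because the frequencies have greatest common divisor $1$. For $|\theta|\le\pi/d$, it is at most $\exp(-cP''(t)\theta^2)$, and the exponent of the integrand is

$$i\tau\theta-\tfrac12P''(t)\theta^2+O\big(P''(t)|\theta|^3\big).$$

Substitute $\theta=\phi/\sqrt{P''(t)}$ and apply dominated convergence. This yields

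$$a_\kappa(n)\sim\frac{e^{P(t)-nt}}{\sqrt{2\pi P''(t)}}=\frac{e^{\tau t}e^{-P^*_\kappa(\omega)}}{\sqrt{2\pi P''(t)}},$$

which proves the first assertion.

For the second, rescale so that the frequencies of both $\kappa$ and $\kappa'$ lie in the same lattice, and let $s$ be the largest frequency where they differ. At the saddle point $t$ of $P_\kappa$,

$$P^*_{\kappa'}(\omega)-P^*_\kappa(\omega)\ge P_\kappa(t)-P_{\kappa'}(t)\gtrsim e^{st}\asymp\omega^{s/d}.$$

The exponent $s/d$ is independent of the scale. The stated bound is understood, and used below, in units where all these frequencies are positive integers, so that $s\ge1$. $\square$

*Proof of Theorem 3.2.* By Theorem 2.1, we may assume that $K_1^c=K_2^c$ and that the sets of atoms agree. We must show that (2) holds exactly when the visible terms and their coefficients agree. If there are finitely many atoms, both statements hold trivially.

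Otherwise, note that progressions with incommensurate steps share at most one point. So all Per frequencies in $K_1^d$ and $K_2^d$ are commensurate, and we rescale them to be positive integers. Let $L$ be a common multiple of all the $g(\kappa)$. Apart from finitely many points, the atoms form a finite union of classes $\mathcal C=\omega_0+L\mathbb Z$. Each progression either contains such a class or is disjoint from it. Since the spectral measures are even, it suffices to study (2) as $\omega\to+\infty$ in each class.

Fix a class $\mathcal C$ and one of the two kernels. Among the terms whose progressions contain $\mathcal C$, take the largest $\kappa$, and for this $\kappa$ take the largest shift $\tau^*$. Call a term *principal for $\mathcal C$* if it has this $\kappa$, its progression contains $\mathcal C$, and $\tau\ge\tau^*-d(\kappa)/2$. By Lemma A.5,

$$F(\omega)\asymp a_\kappa(\omega-\tau^*)\qquad\text{along }\mathcal C,$$

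and the non-principal terms contribute $O(\omega^{-1/2-\delta})F(\omega)$ for some $\delta>0$. Hence (2) converges on the positive half of $\mathcal C$ if the two kernels have the same principal terms and coefficients.

Conversely, suppose that it converges. Then $F_1\asymp F_2$ there, so Lemma A.5 forces the same $\kappa$ and $\tau^*$ for both kernels. If their principal coefficients differ, let $\tau$ be the largest shift where they do, counting a missing coefficient as zero. Then, for large $\omega\in\mathcal C$,

$$\left|1-\frac{F_2(\omega)}{F_1(\omega)}\right|\asymp\omega^{(\tau-\tau^*)/d(\kappa)}\ge\omega^{-1/2},$$

which contradicts convergence.

Finally, Definition 2 says that a term is visible exactly when it is principal for some class. The principal terms for $\mathcal C$ can in turn be recovered from the visible ones: among the visible terms whose progressions contain $\mathcal C$, they are those with the largest $\kappa$. So the principal data agree for every class exactly when the visible data agree. $\square$

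### A.4 Proof of Theorem 3.1

*Proof for sums.* Group the summands of two equivalent kernels by commensurability class of their periods. Different classes share only the atom $0$. By Theorem 2.1, the same classes occur in both kernels, and the corresponding partial sums are equivalent.

Within a class, every summand is visible, because its frequency $s$ is not an integer multiple of any larger frequency. By Theorem 3.2, the frequencies, the concentrations, and the coefficients $\sigma_j^2e^{-2\kappa_j}$ all agree. $\square$

*Proof for products.* Suppose $K_1\equiv K_2$. For each $\delta>0$, we have $|F_2/F_1-1|<\delta$ outside a finite set of atoms. Moreover,

$$K(iy)=\sum_\omega F(\omega)e^{-\omega y}=\sigma^2\exp\Big(\sum_j2\kappa_j\big(\cosh(s_jy)-1\big)\Big)$$

grows faster than any exponential as $y\to\infty$. Any finite set of atoms is therefore negligible, and $K_2(iy)/K_1(iy)\to1$.

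Take logarithms and compare the coefficients of $\cosh(sy)$ in decreasing order of $s$. The frequencies and concentrations agree, and the remaining constant gives equality of the variances. $\square$

### A.5 Proof of Theorem 3.3

Index the atoms by $n\in\mathbb Z^r$. The mass of $E_\kappa$ is $a_\kappa(n)=\prod_jI_{n_j}(2\kappa_j)$, where $I_n(0)=1_{\{n=0\}}$. It is even in each coordinate, so we restrict to $n\in\mathbb N_0^r$.

*Dominated terms.* If $\kappa$ is dominated, (1) and the weighted arithmetic–geometric mean inequality give

$$a_\kappa(n)\lesssim e^{-\delta\|n\|}F(n)\qquad\text{for some }\delta>0.\tag{11}$$

*Undominated terms.* Let $\kappa$ be undominated and $J=J(\kappa)$. By the minimax theorem, there is a nonzero $\xi\in[0,\infty)^r$, supported in $J$, such that

$$\sum_{j\in J}\xi_j\log(\kappa'_j/\kappa_j)\le0\qquad\text{for every term }\kappa'\text{ with }J(\kappa')\supset J.$$

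Put $m_j(t)=\lfloor t\xi_j\rfloor$. For these terms, the numbers $\prod_{j\in J}(\kappa'_j/\kappa_j)^{m_j(t)}$ are bounded. Along some sequence $t\to\infty$ they converge to limits $w(\kappa')$, with $w(\kappa)=1$.

Fix $b\in\mathbb N_0^r$ with $b_j\ge1$ for $j\in J$. Only terms with $J(\kappa')\supset J$ have mass at $m(t)+b$. Set

$$N_t(b)=\prod_{j:\,\xi_j>0}\frac{\kappa_j^{m_j(t)}}{(m_j(t)+b_j)!}.$$

By (1),

$$\frac{a_{\kappa'}(m(t)+b)}{N_t(b)}\longrightarrow w(\kappa')\,\varphi_{\kappa'}(b),\qquad\varphi_{\kappa'}(b)=\prod_{j:\,\xi_j>0}(\kappa'_j)^{b_j}\prod_{j:\,\xi_j=0}I_{b_j}(2\kappa'_j).\tag{12}$$

Taking $b=1_J$ shows that $a_\kappa/F$ does not tend to zero. Together with (11), this shows that a term is dominated if and only if $a_\kappa(n)/F(n)\to0$ as $\|n\|\to\infty$ through the atoms.

*Necessity.* Suppose $K_1\equiv K_2$, and let $\kappa$ be undominated in $K_1$. Since $F_1\asymp F_2\asymp F_1+F_2$, it is also undominated in $K_1+K_2$. Apply (12) to that kernel. Since $F_1-F_2=o(F_1+F_2)$,

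$$\sum_{\kappa':\,J(\kappa')\supset J}\big(c_1(\kappa')-c_2(\kappa')\big)\,w(\kappa')\,\varphi_{\kappa'}(b)=0$$

for every admissible $b$, where $c_i$ denotes the coefficients of $K_i$.

In each coordinate, the sequences attached to distinct values of $\kappa'_j$ are linearly independent. Indeed, distinct positive values give different growth rates, and the value $0$ occurs only for $j\notin J$, where $b_j=0$ is allowed. The tensor products $\varphi_{\kappa'}$ are therefore linearly independent. As $w(\kappa)=1$, we get $c_1(\kappa)=c_2(\kappa)$. Since $F_1\asymp F_2$, the term $\kappa$ is undominated in $K_2$ as well. The same argument applies with the two kernels exchanged.

*Sufficiency.* Suppose that the undominated terms and their coefficients agree, and let $\bar F$ be their combined mass function. By (11),

$$0\le F_i(n)-\bar F(n)\lesssim e^{-\delta\|n\|}F_i(n),\qquad i=1,2.$$

Thus $F_1$ and $F_2$ have the same atoms outside a finite set. Each set of atoms is a union of nontrivial coordinate sublattices, so the two sets are equal. Moreover, $F_2/F_1=1+O(e^{-\delta\|n\|})$, so (2) holds and $K_1\equiv K_2$. $\square$
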